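# Role of Hidden Parameters in Non-convex Matrix Sensing: Sharp Polylogarithmic Search Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far a structured matrix sensing problem must be overparameterized before its spurious solutions disappear. For a ground truth of rank $r$ and a kernel with condition number $\kappa$, the best general guarantee requires a search rank of order $r\kappa^2$. We show that structure reduces this requirement exponentially. If the kernel is diagonal and depends on $d$ hidden parameters over $J$ scales, then search rank of order $rJ\log^d\kappa$ suffices, and this order is optimal. In particular, polylogarithmic overparameterization suffices for all positive weight matrices of bounded nonnegative rank. For the ellipsoid norm $\|Q(XX^T-ZZ^T)\|_F^2$, Molybog, Sojoudi, and Lavaei conjectured that no overparameterization is needed. We disprove this conjecture for every $r\ge2$ and show that the true threshold is $(1+o(1))(r-1)\log^2\mathrm{cond}(Q)/\pi^2$.

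**Keywords** Matrix sensing · spurious local minima · overparameterization · kernel structure

## 1 Introduction

Large low-rank recovery problems are usually solved by factoring the unknown matrix and running a local search on the factor. Given a linear operator $\mathscr A:\mathbb S^n\to\mathbb R^m$ and a ground truth $Z\in\mathbb R^{n\times r}$, one minimizes

$$f(X)=\|\mathscr A(XX^T-ZZ^T)\|^2,\qquad X\in\mathbb R^{n\times p}.\tag{1}$$

The user chooses the *search rank* $p\ge r$. A larger $p$ tends to remove bad critical points, but it increases the cost of every iteration. The landscape depends on $\mathscr A$ only through its *kernel* $\mathscr A^T\mathscr A$.

**Definition 1** A point $X$ is *second-order critical* if $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$. Such a point, or a local minimum, is *spurious* if $f(X)>0$.

The first results excluding spurious points assumed a restricted isometry property (RIP) with a small constant (Bhojanapalli, Neyshabur, and Srebro 2016; Ge, Jin, and Zheng 2017). For ill-conditioned kernels, the benchmark is the following.

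**Theorem 1 (Zhang 2022)** *Let $r\le p<n$, and consider the operators with $\|E\|_F^2\le\|\mathscr A(E)\|^2\le\kappa\|E\|_F^2$ for all $E\in\mathbb S^n$.*

- *If $p>r(\kappa-1)^2/4$, then no instance of (1) has a spurious second-order critical point.*
- *If $p\le(\kappa-1)^2/4+r-1$, then some instance has one.*

The same quadratic dependence holds under RIP (Zhang 2021; McRae and Zhang 2026). McRae (2025) obtains a search rank linear in a related condition number for positive semidefinite measurement matrices, and McRae (2026) weakens the upper isometry assumption. Much smaller ranks suffice for the particular operator of distance geometry (Criscitiello 2026; Yan and Zhao 2026).

Molybog, Sojoudi, and Lavaei (2022) proposed to use the structure of the kernel in place of its conditioning. They showed that sparsity alone does not improve the RIP threshold, and observed numerically that it helps when the kernel also depends on few hidden parameters. For their model structure, the ellipsoid norm, they proved that there are no spurious points when $p=r=1$, and conjectured the same whenever $p=r$. This suggests the following question.

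**How much overparameterization does a sparse kernel with few hidden parameters need?**

We show that the answer is polylogarithmic in $\kappa$. We determine its order for a general class of kernels (Theorem 2) and its leading constant for the ellipsoid norm (Theorem 3), which also settles the conjecture in the negative.

Several ingredients come from earlier work. The link between a small singular value of a critical point and negative curvature appears in Uschmajew and Vandereycken (2020) and Zhang (2022). Razenshteyn, Song, and Woodruff (2016) used, for algorithmic purposes, the fact that low-rank weights give column regression problems with few parameters. The approximation of parametric problems through holomorphy follows Cohen, DeVore, and Schwab (2011). The singular value bound in Section 4.3 is due to Beckermann and Townsend (2017).

Section 2 presents the ellipsoid norm, and Section 3 defines the structural property. Section 4 contains the thresholds. Section 5 treats perturbed operators, noise and rectangular factorizations, and Section 6 concludes. The general sufficiency proofs are in the Appendix.

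### Notation

$\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or spectral norm. The indicator vector of an index set $G$ is $\mathbf 1_G$, and $A_G$ is the principal submatrix of $A$ on $G$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. For a matrix $W$ with positive entries, $\|E\|_W^2=\sum_{i,j}W_{ij}E_{ij}^2$, and $K$ denotes the matrix with entries $1/W_{ij}$. We use without mention that the entrywise product of positive semidefinite matrices is positive semidefinite.

For the objective $\|\mathscr A(XX^T)-b\|^2$, put $E=XX^T-ZZ^T$ and $S=\mathscr A^T(\mathscr A(XX^T)-b)$. A point $X$ is second-order critical if and only if

$$SX=0,\tag{2a}$$

$$2\langle S,UU^T\rangle+\|\mathscr A(XU^T+UX^T)\|^2\ge0\quad\text{for all }U\in\mathbb R^{n\times p}.\tag{2b}$$

## 2 Motivating example

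For an invertible matrix $Q$, the ellipsoid norm objective is

$$h(X)=\|Q(XX^T-ZZ^T)\|_F^2 .$$

With $A=Q^TQ$, it equals $\frac12\langle E,AE+EA\rangle$. This is the energy minimized by low-rank solvers for Lyapunov equations (Vandereycken and Vandewalle 2010), in the case where the solution is $ZZ^T$.

A change of variables makes the kernel diagonal. Suppose that $\log\mathrm{cond}(Q)\le L$. After scaling $Q$, write $A=O\,\mathrm{diag}(e^{2t_i})\,O^T$ with $O$ orthogonal and $t_i\in[0,L]$. Multiplying $X$ and $Z$ on the left by $\mathrm{diag}(e^{t_i/2})O^T$ turns $h$ into

$$f_W(X)=\|XX^T-ZZ^T\|_W^2\tag{3}$$

with the weights

$$W_{ij}=\cosh(t_i-t_j).\tag{4}$$

Conversely, all weights of the form (4) arise in this way. Each index carries a single parameter $t_i$, while $\kappa$ can be as large as $\cosh L$. Even this structure allows spurious solutions.

**Example 1** Let $Q=\mathrm{diag}(1,8,8^3,8^4)$ and $p=r=2$. For a suitable $Z$, the function $h$ has a spurious local minimum. This is verified in Section 4.1.

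Some overparameterization is therefore needed. If $A$ is the Dirichlet Laplacian on a path with $n$ points, then $\mathrm{cond}(Q)$ is of order $n$, and Theorem 1 asks for $p$ of order $rn^2$. We will see that $(1+o(1))(r-1)\log^2n/\pi^2$ columns are enough for $r\ge 2$.

## 3 Introducing hidden parameters

We consider objectives of the form (3), for which $S=W\circ E$. The results also apply to every kernel that takes this form after an invertible change of basis of $\mathbb R^n$. The matrix $W$ is symmetric except where rectangular factorizations are discussed.

**Assumption 1.** *All entries of $W$ lie in $[1,\kappa]$.*

**Definition 2 (Hidden Parameter Property or HPP)** The matrix $W$ satisfies $(d,J)$-HPP if its columns can be split into at most $J$ groups with the following property. For each group there are a positive vector $c\in\mathbb R^n$ and a $\mathbb C^n$-valued map $w$, holomorphic near the polydisc $\{\zeta\in\mathbb C^d:\|\zeta\|_\infty\le2\}$, such that

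- $|w_j(\zeta)-c_j|\le c_j/2$ on the polydisc for every $j$;
- each column $i$ of the group is a positive multiple of $w(\zeta_i)$ for some $\zeta_i\in[-1,1]^d$.

Thus $d$ counts the parameters that describe a column, and $J$ counts the scales over which they range. The property is preserved when indices are deleted or repeated. Two large families satisfy it with $J$ independent of $n$.

**Proposition 1** *Let $W$ satisfy Assumption 1.*

*(a) Let $D,L>0$, and suppose that $W_{ji}=\sum_\alpha a_{j\alpha}e^{\langle\alpha,t_i\rangle}$ is a finite sum with $a_{j\alpha}\ge0$, $\|\alpha\|_1\le D$ and $t_i\in[0,L]^d$. Then $W$ satisfies $(d,\lceil3DL\rceil^d)$-HPP.*

*(b) Suppose that $W$ has nonnegative rank $k$, so that $W_{ji}=\sum_{l=1}^kb_{jl}a_{il}$ with $a,b\ge0$. Then $W$ satisfies $\big(k-1,\;k(10\log(8k\kappa))^{k-1}\big)$-HPP.*

*Proof.* (a) Cover $[0,L]^d$ by cubes of side $1/(3D)$. For the cube with center $t^0$, set

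$$w_j(\zeta)=\sum_\alpha a_{j\alpha}e^{\langle\alpha,\,t^0+\zeta/(6D)\rangle},\qquad c=w(0).$$

On the polydisc, $|w_j-c_j|\le(e^{1/3}-1)c_j\le c_j/2$.

(b) We may assume that $\max_jb_{jl}=1$ for every $l$, and then $a_{il}\le\kappa$. Put $\xi_{il}=a_{il}/\max_{l'}a_{il'}$, so that $\sum_lb_{jl}\xi_{il}\ge1/\kappa$. Let $\varepsilon=1/(8k\kappa)$ and cut $[0,1]$ at the points $\varepsilon(9/8)^s$, $s=0,1,\dots$. This gives at most $10\log(8k\kappa)$ cells.

Group the columns by the position $l_0$ of a coordinate of $\xi_i$ equal to 1, and by the cells containing the other coordinates. Fix a member $\xi^0$ of a group. The cell containing $\xi^0_l$ has length $\ell_l\le\varepsilon+\xi_l^0/8$. Set

$$c_j=\sum_lb_{jl}\xi^0_l,\qquad w_j(\zeta)=c_j+\sum_{l\ne l_0}b_{jl}\ell_l\zeta_l .$$

Every column of the group has the required form, and $|w_j-c_j|\le2k\varepsilon+c_j/4\le c_j/2$ on the polydisc. □

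Part (a) covers polynomials with nonnegative coefficients in $d$ positive parameters. With $d=1$, it includes (4). It also includes the Lyapunov residual $\|AE+EA\|_F^2$, whose weights in an eigenbasis of $A$ are $(\lambda_i(A)+\lambda_j(A))^2$.

## 4 Using HPP

Define

$$q=\lceil\log_2(24\kappa^{3/2})\rceil,\qquad \bar p=r\left(J\binom{q+d}{d}+2\right).\tag{5}$$

**Theorem 2 (HPP necessary and sufficient search ranks)**

*(a) If $W$ satisfies Assumption 1 and $(d,J)$-HPP, and $p\ge\bar p$, then $f_W$ has no spurious second-order critical point for any $Z\in\mathbb R^{n\times r}$.*

*(b) Let $d\ge1$ and $J\ge3$ be integers, let $\kappa\ge13J$, and suppose that*

$$r\le p\le\Big\lfloor\frac r2\Big\rfloor(J-2)\Big\lfloor\frac{\log(\kappa/(13J))}{16d^2}\Big\rfloor^d .$$

*Then there are $W$ satisfying Assumption 1 and $(d,J)$-HPP, and $Z$ of rank $r$, for which $f_W$ has a spurious local minimum.*

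For fixed $d\geq1$, large $\kappa$, $r\ge2$ and $3\le J\le\sqrt\kappa$, the threshold is therefore $\Theta(rJ\log^d\kappa)$. It does not depend on $n$, and no condition is placed on $Z$. Proposition 1 gives the following consequence.

**Corollary 1** *Under Assumption 1, $f_W$ has no spurious second-order critical point in either of the following cases:*

- *$W$ has nonnegative rank $k$, and $p\ge C_k\,r\log^{2k-2}(2\kappa)$;*
- *$W$ is as in Proposition 1(a) with $L\le\log(2\kappa)$, and $p\ge C_{d,D}\,r\log^{2d}(2\kappa)$.*

*The constants depend only on their subscripts.*

Theorem 2(a) is proved in the Appendix. The idea is that, at a critical point, each column of $E$ is the residual of a weighted regression on the range of $X$. HPP makes these regressions depend holomorphically on $d$ parameters, which forces the singular values of $E$ to decay rapidly. A wide factor then has an almost unused column, and moving that column decreases the objective. Part (b) is proved next.

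### 4.1 Construction of spurious local minima

All of our lower bounds come from one construction. The negative directions of $S$ are placed on a small index set, and large weights prevent the columns of $X$ from moving there.

**Lemma 1** *Let $W^0$ be a symmetric matrix with positive entries and unit diagonal, indexed by a disjoint union $\mathcal G\cup\mathcal M$ with $|\mathcal G|=g$. Let $K^0$ be its entrywise reciprocal. For $i\in\mathcal M$ put $\omega_i=\min_{j\in\mathcal G}W^0_{ij}$. Suppose that*

$$K^0\succeq0,\qquad K^0_{\mathcal G}\succeq\tfrac34I,\qquad K^0_{\mathcal M}\succ6g|\mathcal M|\,\mathrm{diag}(1/\omega_i).\tag{6}$$

*If $r\le p\le(r-\lceil r/g\rceil)|\mathcal M|$, then there are $W\in\mathbb S^{p+r}$, obtained from $W^0$ by deleting and repeating indices, and $Z$ of rank $r$, for which $f_W$ has a spurious local minimum at search rank $p$.*

*Proof.* Let $s=\lceil r/g\rceil$. Form a disjoint union $G=G_1\cup\dots\cup G_s$ of copies of nonempty subsets of $\mathcal G$, with $|G|=r$. Form a disjoint union $M=M_1\cup\dots\cup M_{r-s}$ of copies of possibly empty subsets of $\mathcal M$, with $|M|=p$. Let $W$ be the resulting matrix on $G\cup M$, and let $\Omega=\mathrm{diag}(\omega_i)_{i\in M}$. Then $K\succeq0$, and $K$ has unit diagonal.

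Put $\beta_a=\mathbf 1_{G_a}$. Choose orthonormal vectors $o_1,\dots,o_{r-s}$ supported on $G$ and orthogonal to every $\beta_a$. Define

$$c_b=o_b+|\mathcal M|^{-1/2}\mathbf 1_{M_b},\qquad S=\frac16\sum_bc_bc_b^T-\sum_a\beta_a\beta_a^T,\qquad E=K\circ S .$$

Let $C$ be the matrix whose $r$ independent columns are the vectors $\beta_a$ and $c_b$.

*Step 1: the critical point.* The vectors $c_b$ are orthogonal and $\|c_b\|^2\le2$. Hence $\sum_bc_bc_b^T\preceq2I$, and so $K\circ\sum_bc_bc_b^T\preceq2I$. Every nonzero $y\in\mathrm{range}(C)$ satisfies $\|y_M\|\le\|y_G\|$. By (6),

$$y^TEy\le\tfrac13\|y\|^2-\tfrac34\|y_G\|^2<0 .$$

Thus $C^TEC\prec0$, and $Z=EC(-C^TEC)^{-1/2}$ has rank $r$.

We have $(E+ZZ^T)C=0$, so $E+ZZ^T$ has rank at most $p$. By (6), its principal block on $M$ satisfies

$$(E+ZZ^T)_M\succeq E_M=\frac1{6|\mathcal M|}\bigoplus_bK_{M_b}\succ g\,\Omega^{-1}.\tag{7}$$

By interlacing, $E+ZZ^T$ has $p$ positive eigenvalues. It therefore equals $XX^T$ for some $X$ with $p$ independent columns. Since $X^TC=0$, condition (2a) holds. Also $f_W(X)>0$.

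*Step 2: local minimality.* Let $X_1$ be the square matrix formed by the rows of $X$ in $M$. By (7), $X_1^T\Omega X_1\succeq g(1+\varepsilon)I$ for some $\varepsilon>0$. Given $U$, put $T=XU^T+UX^T$. Then $T\beta_a=XU^T\beta_a$, and the Cauchy–Schwarz inequality gives

$$\|T\|_W^2\ge2\sum_{i\in M}\omega_i\sum_{j\in G}T_{ij}^2\ge\frac2g\sum_a\|\Omega^{1/2}X_1U^T\beta_a\|^2\ge2(1+\varepsilon)\sum_a\|U^T\beta_a\|^2 .$$

Since $\langle S,UU^T\rangle\ge-\sum_a\|U^T\beta_a\|^2$, the left side of (2b) is at least $\frac{\varepsilon}{1+\varepsilon}\|T\|_W^2$.

If $T=0$, then $U=X\Theta$ with $\Theta$ skew-symmetric. If $X^TU$ is also symmetric, then $\|U\|_F^2=\langle\Theta,X^TU\rangle=0$. Hence $X$ is a strict local minimum on the affine space $\{X+U:X^TU\in\mathbb S^p\}$. By the polar decomposition, any point can be moved into this space by an orthogonal right factor without increasing its distance to $X$. Such a factor does not change $f_W$, so $X$ is a local minimum. □

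*Verification of Example 1.* Use (4) with $t=(0,1,3,4)\log8$, $\mathcal G=\{1,2\}$ and $\mathcal M=\{3,4\}$. Lemma 2 below gives $K^0\succeq0$. Both diagonal blocks of $K^0$ have smallest eigenvalue $49/65>3/4$, while $\omega_i>32$ and $6g|\mathcal M|=24$. Thus (6) holds, and for $p=r=2$ the construction gives $W=W^0$. □

To check (6) for larger sets, let $\psi(v)=\log\coth|v|=2\sum_{k\text{ odd}}e^{-2k|v|}/k$. Termwise integration gives

$$\int_{\mathbb R}\psi(v)\,dv=\frac{\pi^2}4,\qquad\int_0^\infty v\,\psi(v)\,dv\le\frac{\pi^2}{16}.\tag{8}$$

**Lemma 2** *For distinct real numbers $s_1,\dots,s_N$, the matrix $H=[\mathrm{sech}(s_i-s_j)]$ is positive definite. Moreover:*

*(a) if $s_j=j\tau$ with $\tau>0$, then $H\succeq N^{-1}e^{-5/\tau}I$;*

*(b) if $s_j=\pi\sqrt j$, then $H\succeq(2N)^{-1}\mathrm{diag}(e^{-s_j})$.*

*Proof.* We have $H_{ij}=2e^{s_i+s_j}/(e^{2s_i}+e^{2s_j})$. By Cauchy's determinant formula, each principal minor is the product of $\tanh^2(s_i-s_j)$ over its pairs $i<j$. Hence $H\succ0$ and

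$$\log(H^{-1})_{ii}=2\sum_{j\ne i}\psi(s_j-s_i).$$

A positive semidefinite $N\times N$ matrix is bounded above by $N$ times its diagonal part. It therefore suffices to bound these sums.

In case (a), monotonicity and (8) give $\sum_{j\ne i}\psi(s_j-s_i)\le\pi^2/(4\tau)\le 5/(2\tau)$. In case (b), the function $y\mapsto\psi(\pi\sqrt y-s_i)$ increases on $(0,i)$ and decreases on $(i,\infty)$. Thus

$$\sum_{j\ne i}\psi(s_j-s_i)\le\int_0^\infty\psi(\pi\sqrt y-s_i)\,dy=\frac2{\pi^2}\int_{-s_i}^\infty(s_i+v)\psi(v)\,dv\le\frac{s_i}2+\frac18 .$$

This gives $(H^{-1})_{ii}\le2e^{s_i}$. □

The square-root spacing in (b) is classical in rational approximation (Ganelius 1976).

*Proof of Theorem 2(b).* Let $N=\lfloor\log(\kappa/(13J))/(16d^2)\rfloor$, which is at least 1 by the hypothesis on $p$. We use $J$ clusters of indices. Two clusters are single indices, and they form $\mathcal G$. The other $J-2$ clusters form $\mathcal M$, and each is a copy of the grid $\{j/(3dN):1\le j\le N\}^d$.

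Give $W^0$ a unit diagonal. Inside a grid, set $W^0_{ij}=\prod_{l=1}^d\cosh(t_{il}-t_{jl})$, where $t_i$ is the grid point of index $i$. Between different clusters, set $W^0_{ij}=\kappa$. Assumption 1 holds. The proof of Proposition 1(a), with $D=d$ and $L=1/(3d)$, shows that each cluster is a single group in Definition 2.

The block of $K^0$ on a grid is a $d$-fold Kronecker power. By Lemma 2(a) and $N^2<e^N$, its smallest eigenvalue is at least

$$N^{-d}e^{-15d^2N}>13JN^d/\kappa .$$

The matrix $K^0-\kappa^{-1}\mathbf 1\mathbf 1^T$ is block diagonal. Its singleton blocks are positive, and its grid blocks exceed $(12JN^d/\kappa)I$. Since $g=2$, $\omega_i=\kappa$ and $K^0_{\mathcal G}\succeq(1-1/\kappa)I$, condition (6) holds. Lemma 1 completes the proof. □

### 4.2 Ellipsoid norm: Rank 1

For the weights (4), Lemma 2 gives $K\succeq0$, also when some $t_i$ coincide. This lets us combine two instances of the second-order condition.

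**Lemma 3** *Suppose that $h$ has a spurious second-order critical point for the ranks $r,p$ and some $Q$ with $\log\mathrm{cond}(Q)\le L$. Then, possibly in a smaller dimension $n$, there is such a point $X$ for (3)–(4), with $t_i\in[0,L]$, that has the following properties.*

*(a) $\mathrm{rank}(X)=p$, $n\le p+r$, and $S$ has at most $r-1$ positive eigenvalues.*

*(b) If $x=Xv$ and $x'=Xv'$ for unit vectors $v,v'$, then*

$$f_W(X)\le4r\max_j\Big(\sum_iW_{ij}x_i^2\Big)\Big(\sum_iW_{ij}(x_i')^2\Big).\tag{9}$$

*Proof.* Restrict $h$ to matrices whose columns lie in the range of $[X\ Z]$. This preserves second-order criticality and replaces $Q^TQ$ by a compression, whose condition number is no larger. Apply the change of variables of Section 2 in this subspace. Now $n\le\mathrm{rank}(X)+r$, so (2a) gives $\mathrm{rank}(S)\le r$. It also gives

$$0<f_W(X)=\langle S,E\rangle=-\langle S,Z'Z'^T\rangle\tag{10}$$

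whenever the columns of $Z'-Z$ lie in $\mathrm{range}(X)$. In particular, $S$ has a negative eigenvalue, and hence at most $r-1$ positive ones.

For $x=Xv$ with $\|v\|=1$, let $D_x$ be the diagonal matrix with entries $2\sum_iW_{ij}x_i^2$. Take $U=yv^T$ in (2b) and use $(x_iy_j+y_ix_j)^2\le2x_i^2y_j^2+2y_i^2x_j^2$. This gives

$$S+D_x\succeq0 .$$

Since $S\not\succeq0$, we have $x\neq0$ and $D_x\succ0$. This proves (a).

Next, $E+D_{x'}=K\circ(S+D_{x'})\succeq0$. Let $\Pi$ be the orthogonal projector onto $\mathrm{range}(D_{x'}^{-1/2}X)^\perp$, and let $Y=\Pi D_{x'}^{-1/2}Z$. Then

$$0\preceq\Pi D_{x'}^{-1/2}(E+D_{x'})D_{x'}^{-1/2}\Pi=\Pi-YY^T,$$

so $\|Y\|_F^2\le r$. The matrix $Z'=D_{x'}^{1/2}Y$ is admissible in (10). Therefore

$$f_W(X)\le\langle D_x,Z'Z'^T\rangle=\langle D_xD_{x'},YY^T\rangle\le r\|D_xD_{x'}\|,$$

which is (9). □

The case $p=1$ of the next statement is due to Molybog, Sojoudi, and Lavaei (2022).

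**Proposition 2** *If $r=1$, then $h$ has no spurious second-order critical point for any invertible $Q$ and any $p\ge1$.*

*Proof.* Otherwise, take $X$ from Lemma 3. Then $S\preceq0$, so $E=K\circ S\preceq0$ and $\mathrm{range}(X)\subseteq\mathrm{range}(Z)$. Since $X\ne0$ and $r=1$, the two ranges coincide. Taking $Z'=0$ in (10) gives a contradiction. □

### 4.3 Ellipsoid norm: Higher ranks

Let $p^*(r,L)$ be the least integer $p_0\ge r$ such that $h$ has no spurious second-order critical point for any $p\ge p_0$, any $n$, any $Z\in\mathbb R^{n\times r}$ and any $Q$ with $\log\mathrm{cond}(Q)\le L$.

**Theorem 3 (Threshold for the ellipsoid norm)** *There are absolute constants $C$ and $L_0$ such that, for all $r\ge2$ and $L\ge L_0$,*

$$\Big(1-\frac C{\sqrt L}\Big)\frac{(r-1)L^2}{\pi^2}\le p^*(r,L)\le\Big(1+\frac C{\sqrt L}\Big)\frac{(r-1)L^2}{\pi^2}.$$

*Moreover, for every $p$ between $r$ and the lower bound, some instance has a spurious local minimum.*

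Taking $p=r$ shows that Conjecture 1 of Molybog, Sojoudi, and Lavaei (2022) fails for every $r\ge2$.

*Proof of the lower bound.* We treat the more general weights $\prod_{l=1}^d\cosh(t_{il}-t_{jl})$ with $t_i\in[0,L]^d$. The theorem is the case $d=1$. For large $L$, put

$$g=\lceil\sqrt L\rceil,\qquad u=5\log L,\qquad N=\lfloor(L-3g-u)^2/\pi^2\rfloor,\qquad s_j=\pi\sqrt j .$$

Let $W^0$ be the matrix of these weights on the points

$$\mathcal G=\{(3a,0,\dots,0):a=0,\dots,g-1\},\qquad\mathcal M=\{3g+u+s_j:j=1,\dots,N\}^d .$$

The matrix $K^0$ is an entrywise product of positive semidefinite matrices. The off-diagonal entries in a row of $K^0_{\mathcal G}$ sum to at most $4e^{-3}/(1-e^{-3})<1/4$, so $K^0_{\mathcal G}\succeq\frac34I$.

The point $i\in\mathcal M$ with indices $(j_1,\dots,j_d)$ has $\omega_i\ge\prod_l\frac12e^{u+s_{j_l}}$. By Lemma 2(b),

$$K^0_{\mathcal M}\succeq\Big(\frac{L^5}{4N}\Big)^d\mathrm{diag}(1/\omega_i).$$

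Since $L^5/(4N^2)\ge\pi^4L/4>6g$, condition (6) holds. Lemma 1 gives a spurious local minimum whenever $r\le p\le(r-\lceil r/g\rceil)N^d$. Finally,

$$r-\lceil r/g\rceil\ge(r-1)(1-1/g),\qquad N=(1-O(L^{-1/2}))L^2/\pi^2.\qquad\square$$

For general $d$, these weights satisfy the hypotheses of Proposition 1(a) with $D=d$ and $\kappa=e^{dL}$. Hence the exponent $2d$ in Corollary 1 cannot be lowered.

The upper bound uses the following published estimate.

**Lemma 4 (Beckermann and Townsend 2017, Theorem 2.1 and Corollary 3.2)** *Let $A$ be symmetric with spectrum in $[a,b]$, where $0<a<b$. If $\mathrm{rank}(AF+FA)\le\nu$ with $\nu\geq1$, then for all integers $j\ge1$ and $N\ge0$,*

$$\sigma_{j+\nu N}(F)\le4\exp\Big(-\frac{\pi^2N}{\log(4b/a)}\Big)\sigma_j(F).$$

*Proof of the upper bound.* Take $X$ from Lemma 3 and write $f=f_W(X)>0$. Split $[0,L]$ into $B=\lceil\sqrt L\rceil$ intervals of length $\tau=L/B$. Let $I_\alpha$ be the set of indices $i$ with $t_i$ in interval $\alpha$, each index being assigned to one interval. Put $\mu=\pi^2/(2\tau+\log4)$.

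Call $\alpha$ *heavy* if $|I_\alpha|\ge3r$. Set $N_\alpha=\lfloor(|I_\alpha|-3r)/(r-1)\rfloor$ if $\alpha$ is heavy, and $N_\alpha=0$ otherwise. In both cases,

$$|I_\alpha|\le(r-1)N_\alpha+4r.\tag{11}$$

*Step 1: a heavy interval supports a small column.* We claim that for heavy $\alpha$ there is a unit vector $v$ such that $x=Xv$ is supported on $I_\alpha$ and

$$\|x\|^2\le\theta_\alpha:=4e^{\tau/2-\mu N_\alpha}\sqrt{f/r}.\tag{12}$$

Let $S^+$ be the positive semidefinite part of $S_{I_\alpha}$. By Lemma 3(a) and interlacing, its rank is at most $r-1$. Put $F=K_{I_\alpha}\circ S^+$. Then $E_{I_\alpha}\preceq F$. Since $1\le W_{ij}\le e^\tau$ on this block,

$$\|F\|_F^2\le\|S_{I_\alpha}\|_F^2\le e^\tau f .$$

With $A=\mathrm{diag}(e^{2t_i})_{i\in I_\alpha}$, we have $AF+FA=2A^{1/2}S^+A^{1/2}$. Apply Lemma 4 with $j=r$ and $\nu=r-1$, and use $\sigma_r(F)\le\|F\|_F/\sqrt r$. This gives

$$\lambda_{r+(r-1)N_\alpha}(E_{I_\alpha})\le\theta_\alpha .$$

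Hence $x^TEx\le\theta_\alpha\|x\|^2$ on a space of vectors supported on $I_\alpha$ of dimension at least $2r+1$.

The conditions $Z^Tx=0$ and $x\in\mathrm{range}(X)$ impose at most $2r$ linear constraints, so this space contains a nonzero $x$ satisfying both. Scale it so that $x=Xv$ with $\|v\|=1$. Then

$$\|x\|^4=(v^TX^Tx)^2\le x^TXX^Tx=x^TEx\le\theta_\alpha\|x\|^2,$$

which proves (12).

*Step 2: pairing the intervals.* Let $\alpha$ and $\alpha'$ be heavy, possibly equal. Let $\Lambda$ be the maximum of $|t-t_i|+|t-t_{i'}|$ over $t\in[0,L]$, $i\in I_\alpha$ and $i'\in I_{\alpha'}$. By (9) and (12), $f\le4re^\Lambda\theta_\alpha\theta_{\alpha'}$. Equivalently,

$$\mu(N_\alpha+N_{\alpha'})\le\Lambda+\tau+\log64.\tag{13}$$

Let $\bar\alpha=B+1-\alpha$ be the mirror image of $\alpha$. For all $t,t'\in[0,L]$ we have $|t-t'|+|t-(L-t')|\le L$. Thus, if both $\alpha$ and $\bar\alpha$ are heavy, (13) applies to this pair with $\Lambda\le L+\tau$. If only one of them is heavy, we pair that interval with itself and use $\Lambda\le2L$. In every case,

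$$\mu(N_\alpha+N_{\bar\alpha})\le L+2\tau+\log64 .$$

Summing over $\alpha$ and using (11), we obtain

$$p\le n\le\frac{r-1}{\pi^2}\,(L+B\log2)\Big(L+\frac{2L}B+\log64\Big)+4rB .$$

Since $B=\lceil\sqrt L\rceil$ and $r\le2(r-1)$, the right side is $(1+O(L^{-1/2}))(r-1)L^2/\pi^2$. □

### 4.4 Weights of low rank

Nonnegative rank cannot be replaced by ordinary rank in Corollary 1.

**Proposition 3** *If $r\le p\le\lfloor r/2\rfloor\lfloor\sqrt\kappa/13\rfloor$, then there are $W$ of rank at most three satisfying Assumption 1, and $Z$ of rank $r$, for which $f_W$ has a spurious local minimum.*

*Proof.* Let $N=\lfloor\sqrt\kappa/13\rfloor$. Use the weights $1+(t-t')^2$ on

$$\mathcal G=\{-4,0\},\qquad\mathcal M=\{4N+4,\,4N+8,\,\dots,\,8N\}.$$

This matrix has rank at most three, and its entries are at most $145N^2\le\kappa$. Diagonal dominance gives $K^0\succeq(1-\pi^2/48)I\succ\frac34I$. Since $\omega_i\ge16N^2$, we have $12N/\omega_i\le3/4$. Lemma 1 applies. □

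A positive matrix of rank two has nonnegative rank two, because its columns lie in the planar cone spanned by two of them. Weights of rank one reduce to the Frobenius norm by a diagonal scaling, and the weights (4) have rank at most two. For $r\ge2$ and large $\kappa$, the worst-case threshold is therefore as follows.

| Rank of $W$ | Search rank needed | Source |
|---|---|---|
| 1 | $r$ | Theorem 1 |
| 2 | $\Theta(r\log^2\kappa)$ | Corollary 1 and Theorem 3 |
| 3 | $r\kappa^{\Theta(1)}$ | Theorem 1 and Proposition 3 |

## 5 Combining HPP with RIP

The kernel does not have to be exactly diagonal. It is enough that it is close to a structured kernel on low-rank matrices, so the operator need not be injective. The measurements may also be noisy.

**Theorem 4 (HPP+RIP sufficient condition)** *Let $W$ satisfy Assumption 1 and $(d,J)$-HPP, and let $p\ge\bar p$. Suppose that*

$$\big|\,\|\mathscr A(F)\|^2-\|F\|_W^2\,\big|\le\frac{\|F\|_F^2}{8\kappa}\quad\text{for all }F\in\mathbb S^n\text{ of rank at most }4p.\tag{14}$$

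*Let $b=\mathscr A(ZZ^T)+\eta$. Then every second-order critical point of $\|\mathscr A(XX^T)-b\|^2$ satisfies*

$$\|XX^T-ZZ^T\|_F\le5\kappa\sqrt{2p}\,\|\mathscr A^T(\eta)\| .$$

Theorem 2(a) is the case $\|\mathscr A(F)\|=\|F\|_W$ and $\eta=0$.

### 5.1 Rectangular factorizations

Definition 2 and Proposition 1 do not use the symmetry of $W$. The same search rank works for the usual weighted factorization problem (Srebro and Jaakkola 2003), without a balancing regularizer.

**Proposition 4** *Let $W\in\mathbb R^{n\times n'}$ satisfy Assumption 1 and $(d,J)$-HPP. Let $\mathrm{rank}(M_\star)\le r$ and $p\ge\bar p$. Then every second-order critical point $(U,V)\in\mathbb R^{n\times p}\times\mathbb R^{n'\times p}$ of $\|UV^T-M_\star\|_W^2$ satisfies $UV^T=M_\star$.*

## 6 Conclusion

A diagonal kernel with few hidden parameters can have spurious local minima at the true rank, even in the case of the ellipsoid norm. However, a search rank polylogarithmic in the condition number removes them for the families of Corollary 1, whereas unstructured kernels require a quadratic one. We found the optimal order under HPP and the optimal leading constant for the ellipsoid norm.

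The results require positive weights, so they do not cover kernels with unobserved entries, such as those of power networks. The exponent $2k-2$ for nonnegative rank $k$ is optimal for $k=2$, and we do not know whether it is optimal for larger $k$.

## Appendix

Theorem 4, and with it Theorem 2(a), rests on the following decay estimate. So does Proposition 4.

**Lemma 5** *Let $W\in\mathbb R^{n\times n'}$ satisfy Assumption 1 and $(d,J)$-HPP. Let $P$ be an orthogonal projector on $\mathbb R^n$, and let $E\in\mathbb R^{n\times n'}$ satisfy $\mathrm{rank}((I-P)E)\le r$. Then the Frobenius distance from $E$ to the matrices of rank at most $\bar p-2r$ is at most*

$$\frac{\|E\|_F}{4\kappa}+\|P(W\circ E)\|_F .$$

*Proof.* The case $P=0$ is immediate. Otherwise, write $P=OO^T$ with $O^TO=I$, and let $Y=(I-P)E$. For a diagonal matrix $D$ such that $O^TDO$ is invertible, define

$$R(D)=I-O(O^TDO)^{-1}O^TD .$$

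Then $R(D)O=0$, and $R(D)$ is unchanged when $D$ is multiplied by a nonzero scalar. Let $D_i$ be the diagonal matrix formed from column $i$ of $W$, and let $e_i$ be the $i$-th standard basis vector. We have

$$Ee_i=R(D_i)Ye_i+O(O^TD_iO)^{-1}O^T(W\circ E)e_i.\tag{15}$$

Since $O^TD_iO\succeq I$, the last terms form a matrix of Frobenius norm at most $\|P(W\circ E)\|_F$.

Fix a group in Definition 2. Put $C=\mathrm{diag}(c)$ and write

$$D(\zeta)=\mathrm{diag}(w(\zeta))=C(I+\Delta(\zeta)),\qquad\|\Delta(\zeta)\|\le\tfrac12 .$$

Comparison with any column of the group gives $\max_jc_j/\min_jc_j\le3\kappa$. Let the columns of $\tilde O$ be a real orthonormal basis of $\mathrm{range}(C^{1/2}O)$. On the polydisc,

$$I-R(D(\zeta))=C^{-1/2}\tilde O\,(I+\tilde O^T\Delta\tilde O)^{-1}\tilde O^T(I+\Delta)\,C^{1/2}.$$

This function is holomorphic, and its norm is at most $\sqrt{3\kappa}\cdot2\cdot\frac32\le6\sqrt\kappa$.

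Let $\sum_{|\gamma|\le q}R_\gamma\zeta^\gamma$ be the Taylor polynomial of $R(D(\zeta))$ of total degree $q$. For $\|\zeta\|_\infty\le1$, apply Cauchy's estimate to $z\mapsto I-R(D(z\zeta))$ on $|z|\le2$. It bounds the homogeneous term of degree $k\geq1$ by $6\sqrt\kappa\,2^{-k}$. By (5), every column $i$ of the group satisfies

$$\Big\|R(D_i)-\sum_{|\gamma|\le q}R_\gamma\zeta_i^\gamma\Big\|\le6\sqrt\kappa\,2^{-q}\le\frac1{4\kappa}.$$

Replace each $R(D_i)$ in (15) by this polynomial. The total Frobenius error is at most $\|Y\|_F/(4\kappa)\le\|E\|_F/(4\kappa)$. Within a group, the vectors $\sum_\gamma\zeta_i^\gamma R_\gamma Ye_i$ lie in the sum of the ranges of the $\binom{q+d}d$ matrices $R_\gamma Y$, each of rank at most $r$. Over all groups, they form a matrix of rank at most $rJ\binom{q+d}d=\bar p-2r$. This matrix may be complex, but by the Eckart–Young theorem the real truncated singular value decomposition of $E$ is at least as close to $E$. □

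### Proof of Theorem 4

Let $X$ be second-order critical. Let $P$ be the orthogonal projector onto its range, and put $\lambda=\lambda_{\min}(X^TX)$. Define

$$\Xi=W\circ E-S=\mathscr A^T(\eta)+\big(W\circ E-\mathscr A^T\mathscr A(E)\big).$$

Let $\rho$ be the maximum of $\langle\Xi,F\rangle$ over symmetric $F$ with $\mathrm{rank}(F)\le2p$ and $\|F\|_F\le1$. Since $\mathrm{rank}(E)\le2p$, polarization of (14) gives

$$\rho\le\sqrt{2p}\,\|\mathscr A^T(\eta)\|+\frac{\|E\|_F}{8\kappa}.\tag{16}$$

Testing with a multiple of $P\Xi+\Xi P$ shows that $\|P\Xi\|_F\le\rho$.

By (2a), $P(W\circ E)=P\Xi$. Also, $(I-P)E=-(I-P)ZZ^T$ has rank at most $r$. By Lemma 5, the matrix $XX^T=E+ZZ^T$ is within Frobenius distance $\|E\|_F/(4\kappa)+\rho$ of a matrix of rank at most $p-r$. The Eckart–Young theorem gives

$$\sqrt r\,\lambda\le\frac{\|E\|_F}{4\kappa}+\rho.\tag{17}$$

Choose a unit vector $v$ with $\|Xv\|^2=\lambda$. For a unit vector $y\perp\mathrm{range}(X)$, take $U=yv^T$ in (2b). The matrix $XU^T+UX^T$ has rank at most two and squared Frobenius norm $2\lambda$. By (14),

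$$-y^TSy\le\Big(\kappa+\frac1{8\kappa}\Big)\lambda\le\frac98\kappa\lambda .$$

Put $Z_\perp=(I-P)Z$. Since $Z_\perp Z_\perp^T=-(I-P)E(I-P)$ has rank at most $r$, we have $\|Z_\perp\|_F^2\le\sqrt r\,\|E\|_F$. Using (2a) again,

$$\|E\|_F^2-\rho\|E\|_F\le\langle S,E\rangle=-\langle S,Z_\perp Z_\perp^T\rangle\le\frac98\kappa\lambda\sqrt r\,\|E\|_F .$$

If $E\ne0$, divide by $\|E\|_F$ and apply (17) and then (16):

$$\|E\|_F\le\frac9{32}\|E\|_F+\frac{17}8\kappa\rho\le\frac{35}{64}\|E\|_F+\frac{17}8\kappa\sqrt{2p}\,\|\mathscr A^T(\eta)\| .$$

The theorem follows because $\frac{64}{29}\cdot\frac{17}8<5$. □

### Proof of Proposition 4

Put $E=UV^T-M_\star$, $S=W\circ E$ and $\sigma=\sigma_p(UV^T)$, where $\sigma=0$ if $\mathrm{rank}(UV^T)<p$. Second-order criticality gives $U^TS=0$ and

$$2\langle S,\dot U\dot V^T\rangle+\|\dot UV^T+U\dot V^T\|_W^2\ge0\quad\text{for all }\dot U,\dot V .$$

Choose unit vectors $a,b$ with $a^TSb=\|S\|$, and any $u,v\in\mathbb R^p$ with $u^Tv=1$. Take $\dot U=-\tau au^T$ and $\dot V=\tau^{-1}bv^T$, and optimize over $\tau>0$. This gives

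$$\|S\|\le2\kappa\,\|Vu\|\,\|Uv\| .$$

If $U$ or $V$ has a nontrivial null space, choose $u=v$ to be a unit vector in it, so that $S=0$. Otherwise, let $z$ be a unit right singular vector of $UV^T$ for $\sigma$. Choose $v=V^Tz$, and choose $u$ with $Vu=z$. In both cases $\|S\|\le2\kappa\sigma$.

Let $P$ be the orthogonal projector onto $\mathrm{range}(U)$. Then $PS=0$, and $(I-P)E=-(I-P)M_\star$ has rank at most $r$. As in (17), Lemma 5 gives $\sqrt r\,\sigma\le\|E\|_F/(4\kappa)$. Therefore

$$\|E\|_F^2\le\langle S,E\rangle=\langle S,(I-P)E\rangle\le2\kappa\sigma\sqrt r\,\|E\|_F\le\tfrac12\|E\|_F^2,$$

and $E=0$. □
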